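# A dimension window for Wasserstein approximations to Gaussian process posteriors

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Gaussian process regression with random design, we ask when the posterior of the first $k$ Karhunen–Loève coefficients is close in $L^2$ Wasserstein distance to the posterior under the truncated prior, or to the usual Gaussian limit. For periodic Matérn priors we find the exact worst-case distance to the white noise posterior for every $k$, and deduce necessary and sufficient conditions for both approximations. When the smoothness indices of the prior, the regression function and the covariate density sum to less than $d/2$, both require $k$ to exceed a positive power of the sample size. The Gaussian approximation then fails for too few coefficients as well as for too many, and in total variation it fails for every $k$. We also give an upper bound for arbitrary covariate domains that needs no bound on the eigenfunctions.

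## 1. Introduction

Gaussian process (GP) priors [11] are a default choice for an unknown regression function. Their posterior contraction rates are well understood [16], recently also for rough functions under a random design [13]. Less is known about the shape of the posterior. We consider the model
$$Y_i=f(X_i)+\epsilon_i,\qquad \epsilon_i\sim \mathrm N(0,\sigma^2),\qquad i=1,\dots,n,\tag{1}$$
with covariates drawn independently from $\rho$, and expand the prior in the eigenfunctions of its kernel with respect to $\rho$. In white noise these Karhunen–Loève coefficients are independent under the posterior, so deleting the trailing ones from the model has no effect on the leading ones. A random design couples them.

Bhattacharya and Pati [2] proposed deriving contraction rates from a Wasserstein approximation of the posterior of the first $k$ coefficients by a Gaussian law with covariance $\sigma^2\mathrm I_k/n$. They bound the error for the posterior under the *truncated prior*. The proof of their Theorem 3.1 then identifies that law with the *marginal of the untruncated posterior*. The two laws are different, which suggests the following question.

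> *For which $k$ does truncation commute with conditioning, and for which $k$ is the marginal posterior close to the Gaussian limit, up to an error that is negligible relative to the posterior spread?*

We answer it for periodic Matérn priors in dimension $d$. Let $\alpha$, $\beta>0$ and $\gamma$ be the smoothness of the prior, the true function and the covariate density, and put
$$k_-=n^{\frac{d-2(\alpha+\beta+\gamma)}{d+2\alpha}},\qquad k_+=n^{\frac{d}{d+4\alpha-2\min(\alpha,\beta)}}.\tag{2}$$
Uniformly over the smoothness classes, truncation commutes with conditioning if and only if $k\gg\max(1,k_-)$. The Gaussian approximation holds if and only if $k_-\ll k\ll k_+$. For example, with three covariates, the exponential kernel, $\alpha=\beta=1/2$ and a density bounded above and below, the window is $n^{1/4}\ll k\ll n^{3/4}$. Both statements follow from a two-sided bound valid for all $k$ (Theorem 4.2). We also show that the bound of [2] does hold for the marginal posterior, without their assumptions on eigenvalues and eigenfunctions (Corollary 3.3).

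Bernstein–von Mises theorems in growing dimension restrict the dimension from above [3, 6], and the white noise theory likewise locates the difficulty in the high frequencies [4, 5]. The limit $k_+$ is of that familiar kind. We know of no earlier result with a lower limit such as $k_-$. The closest work on the random design GP posterior is [17], which compares it with a population version in supremum norm, assuming uniformly bounded eigenfunctions. Single linear functionals of the posterior mean are treated in [15] for a true function in the reproducing kernel Hilbert space (RKHS), a regime in which $k_-\to0$.

The lower limit comes from an own-observation bias of the kind known for series estimators [1, 10]. With the effective dimension of the prior in place of the number of series terms, a remainder in [10] is of order $(k_-\log n)^{1/2}$ with $\gamma=0$. We determine the exact size of this bias for the GP, including its dependence on $\gamma$ and $k$. The general point that likelihood-based procedures can suffer from a rough but known design is due to Robins and Ritov [12].

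## 2. Preliminaries

We write $\langle\cdot,\cdot\rangle_\rho$ and $\|\cdot\|_\rho$ for the inner product and norm of $L^2_\rho$, $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_F$ for the Frobenius norm. The empirical measure of the covariates is $\mathbb P_n$, and $\nu=\mathbb P_n-\rho$. Expectation under the true model is $\mathbb E$. The symbols $\lesssim$ and $\asymp$ hide constants that do not depend on $n$, $k$, or the particular members of the function classes considered. We write $a_n\ll b_n$ for $a_n/b_n\to0$.

### 2.1 The $L^2$ Wasserstein distance

For laws $\mu,\mu'$ on $\mathbb R^k$, $d_{W,2}^2(\mu,\mu')$ is the smallest mean squared distance over all couplings. It equals the squared distance between the means plus $d^2_{W,2}$ between the centred laws. For centred Gaussians with commuting covariances $\Sigma,\Sigma'$, the latter is $\|\Sigma^{1/2}-\Sigma'^{1/2}\|_F^2$ [7]. For data-dependent laws we set
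$$\mathcal E(\mu,\mu')=\mathbb E\,d^2_{W,2}(\mu,\mu').$$
Its square root satisfies the triangle inequality.

## 3. Leading coefficients in random design GP regression

Let $\sigma>0$ be known and let the covariate space be arbitrary. We make two assumptions.

**(K1)** $K(x,x')=\sum_j\lambda_j\phi_j(x)\phi_j(x')$ for all $x,x'$, and $K(x,x)\le1$. The sum is finite or infinite, $\lambda_1\ge\lambda_2\ge\dots>0$, and the $\phi_j$ are orthonormal in $L^2_\rho$.

**(T1)** The true function $f_0$ lies in $L^2_\rho$. We put $\theta_{0j}=\langle f_0,\phi_j\rangle_\rho$.

The prior $\mathrm{GP}(0,\sigma^2K)$ is the law of $\sum_j\theta_j\phi_j$ with independent $\theta_j\sim\mathrm N(0,\sigma^2\lambda_j)$. Let $\Pi_k$ be the marginal posterior of $(\theta_1,\dots,\theta_k)$, and let $\widetilde{\mathcal W}_k$ be their posterior under the prior truncated to $k$ terms. Define
$$s_j=\frac{n\lambda_j}{1+n\lambda_j},\qquad Z_j=\theta_{0j}+\frac1n\sum_{i=1}^n\epsilon_i\phi_j(X_i).$$
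The $Z_j$ have the means and covariances of white noise observations. Our two reference laws are the white noise posterior and its flat-prior version,
$$Q_k=\bigotimes_{j\le k}\mathrm N\Big(s_jZ_j,\frac{\sigma^2s_j}{n}\Big),\qquad G_k=\bigotimes_{j\le k}\mathrm N\Big(Z_j,\frac{\sigma^2}{n}\Big).$$

The comparison involves the equivalent kernel [14, 17], the leverage function and the population residual:
$$L(x,y)=\sum_js_j\phi_j(x)\phi_j(y),\qquad \ell(x)=\frac{L(x,x)}n\le1,\qquad r=f_0-\sum_js_j\theta_{0j}\phi_j .$$
Let $\mathbb H$ be the RKHS of $K$, and write $K_x=K(\cdot,x)$ and $Tq=\int q(x)K_x\,\rho(dx)$. On $\mathbb H$ put $S=\sum_iK_{X_i}\otimes K_{X_i}$ and $R=(I+S)^{-1}$. For $q\in L^2_\rho$ define
$$\zeta_q=\sum_{i=1}^n\{q(X_i)K_{X_i}-Tq\},\qquad u_q=R\zeta_q .$$
Finally, $P_k$ is the orthogonal projection of $L^2_\rho$ onto the span of $\phi_1,\dots,\phi_k$.

**Theorem 3.1.** *Under (K1) and (T1), for all $n$ and $k$,*
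$$\mathcal E(\Pi_k,Q_k)=\mathbb E\|P_ku_r\|_\rho^2+\frac{\sigma^2}{n}V_k,$$
*where*
$$\sum_{j\le k}s_j^2\,\mathbb E\,\mathbb P_n(u_{\phi_j}^2)\ \le\ V_k\ \le\ 11\sum_{j\le k}s_j\int\ell\phi_j^2\,d\rho .$$

The true function thus enters only through $u_r$, the displacement of the posterior mean caused by the randomness of the design.

### 3.1 A bound without conditions on the eigenfunctions

The following lemma takes the place of matrix concentration. Its second part uses the exchangeability device of Mourtada and Rosasco [9].

**Lemma 3.2.** *Under (K1), for every $q\in L^2_\rho$,*
$$\frac1n\mathbb E\langle\zeta_q,R\zeta_q\rangle_{\mathbb H}\le3\int\ell q^2d\rho,\qquad \mathbb E\|u_q\|_\rho^2\le49\int\ell q^2d\rho .$$

The truncated kernel also satisfies (K1) and has the same $Q_k$. Its leverage and residual are $\ell_k=n^{-1}\sum_{j\le k}s_j\phi_j^2$ and $r_k=f_0-\sum_{j\le k}s_j\theta_{0j}\phi_j$. Hence
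$$\mathcal E(\widetilde{\mathcal W}_k,Q_k)\le\|\ell_k\|_\infty\Big(49\|r_k\|_\rho^2+\frac{11\sigma^2}{n}\sum_{j\le k}s_j\Big).\tag{3}$$
We obtain the bound of [2, Theorem 3.3] for both posteriors, without restricting to an event of well-conditioned designs.

**Corollary 3.3.** *Under (K1) and (T1), for $\mu\in\{\Pi_k,\widetilde{\mathcal W}_k\}$ and an absolute constant $C$,*
$$\mathcal E\Big(\mu,\mathrm N\big((\theta_{0j})_{j\le k},\tfrac{\sigma^2}{n}\mathrm I_k\big)\Big)\le C\Big\{\frac{\sigma^2k}{n}+\frac1n\sum_{j\le k}\frac{\theta_{0j}^2}{\lambda_j}+\|f_0-P_kf_0\|_\rho^2\Big\}.$$

*Proof.* Since $(1-s_j)^2\le1/(n\lambda_j)$, the last two terms in braces bound $\|r_k\|^2_\rho$, and $\|r\|_\rho\le\|r_k\|_\rho$. As $\ell_k\le\ell\le1$, the preceding results give the bound for $\mathcal E(\mu,Q_k)$. The expected squared distance from $Q_k$ to the displayed Gaussian is at most $\|r_k\|_\rho^2+2\sigma^2k/n$. ∎

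This bound is never smaller than the posterior spread. To decide when the error is negligible, we need the exact size of $P_ku_r$.

## 4. Application to the Matérn kernel

Let the covariate space be $(\mathbb R/2\pi\mathbb Z)^d$, with normalised Lebesgue measure $dx$ and its $L^2$ norm $\|\cdot\|_2$. We identify $\rho$ with its density. Write $\langle\omega\rangle=(1+\|\omega\|^2)^{1/2}$ and $\|g\|_{H^t}^2=\sum_{\omega\in\mathbb Z^d}\langle\omega\rangle^{2t}|\hat g(\omega)|^2$. For $\alpha>0$ and $m=\alpha+d/2$, the periodic Matérn kernel is
$$K(x,y)=c_m\sum_{\omega\in\mathbb Z^d}\langle\omega\rangle^{-2m}e^{\mathrm i\omega\cdot(x-y)},\qquad K(x,x)=1 .$$
For $\beta,\gamma\ge0$ and $B>1$ let
$$\mathcal F=\{f_0:\|f_0\|_{H^\beta}\le1\},\qquad \mathcal P=\{\text{densities }\rho:\ \rho\ge1/B,\ \|\rho\|_{C^\gamma}\le B\}.$$
Here $C^0$ means $L^\infty$. For $\gamma>0$ we use the usual Hölder norm, with Lipschitz derivatives of order $\gamma-1$ when $\gamma$ is an integer. Mercer's theorem gives (K1), and any choice of eigenbasis is allowed. Constants may depend on $\alpha,\beta,\gamma,d,B,\sigma$. Put
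$$h=(c_mn)^{-1/(2m)},\qquad \tau=\frac1{nh^d}\asymp h^{2\alpha},\qquad \bar k=\min(k,h^{-d}),$$
and take $n$ large enough that $h,\tau\le1$. The total variance of $Q_k$ is of order $\bar k/n$ (Lemma B.1).

### 4.1 Exact approximation rates

The operator $A_\rho=h^{2m}(1-\nabla^2)^m+\rho$ satisfies $A_\rho\phi_j=\rho\phi_j/s_j$. Therefore $L=L_\rho$ is the integral kernel of $A_\rho^{-1}$ with respect to $dx$. This description extends to complex $\rho$ in the open set
$$\Omega=\{\rho\in L^\infty:\ \operatorname{ess\,inf}\operatorname{Re}\rho>1/(2B),\ \|\rho\|_\infty<2B\}.$$
The extension lets us control the dependence on $\rho$ by Cauchy estimates.

**Lemma 4.1.** *For $\rho\in\Omega$ and $0<h\le1$, the kernel $L_\rho$ is continuous and symmetric, and*
$$\sup_{x,y}|L_\rho(x,y)|\lesssim h^{-d},\qquad \sup_y\int|L_\rho(x,y)|\,dx\lesssim1 .$$
*The map $\rho\mapsto L_\rho$ is holomorphic for the supremum norms.*

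The proof is in the Appendix. In particular $\ell\lesssim\tau$. Our main result is the following.

**Theorem 4.2.** *Let $\alpha>0$ and $\beta,\gamma\ge0$. For all large $n$, uniformly in $k\ge1$,*
$$\sup_{f_0\in\mathcal F,\ \rho\in\mathcal P}\mathcal E(\Pi_k,Q_k)\ \asymp\ \frac{\bar k}{n}\,h^{2\min(\alpha,\beta)}+h^{4\alpha+2\beta+2\gamma}.\tag{4}$$

For $\beta>0$ the first term is negligible relative to $\bar k/n$. The second is of order $k_-/n$. It is already present at $k=1$, and its order does not increase with $k$.

### 4.2 The dimension window

Given a sequence $k=k_n$, write $\mu\approx\mu'$ if $\sup_{\mathcal F\times\mathcal P}\mathcal E(\mu,\mu')=o(\bar k/n)$.

**Corollary 4.3.** *Let $\beta>0$ and let $k_\pm$ be as in (2).*

*(a) $\Pi_k\approx\widetilde{\mathcal W}_k$ if and only if $k\gg\max(1,k_-)$.*

*(b) $\Pi_k\approx G_k$ if and only if $k_-\ll k\ll k_+$.*

*Proof.* Since $k_-\ll h^{-d}$, Theorem 4.2 shows that $\Pi_k\approx Q_k$ if and only if $k\gg k_-$. Applied with $\gamma=d/2$, it also shows that at $\rho=1$ this approximation holds for every sequence $k$.

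(a) By (3) and Lemma B.1,
$$\mathcal E(\widetilde{\mathcal W}_k,Q_k)\lesssim\frac{\bar k}{n}\big(\bar k^{-2\beta/d}+\tau\big).\tag{5}$$
This proves the claim when $k\to\infty$. Suppose instead that $k$ is constant along a subsequence. Take $\rho=1$, so that $\phi_1=\pm1$, and let $f_0\in\mathcal F$ be a nonzero multiple of $\phi_{k+1}$. Put $\Phi=(\phi_j(X_i))_{i\le n,j\le k}$, $\Lambda=\operatorname{diag}(\lambda_j)_{j\le k}$ and $F_0=(f_0(X_i))_{i\le n}$. After averaging over the noise, the means of $\widetilde{\mathcal W}_k$ and $Q_k$ differ by $(\Phi^{\mathsf T}\Phi+\Lambda^{-1})^{-1}\Phi^{\mathsf T}F_0$. The matrix being inverted has norm $O(n)$, so
$$\mathcal E(\widetilde{\mathcal W}_k,Q_k)\ge c\,n^{-2}\,\mathbb E\Big\{\sum_if_0(X_i)\Big\}^2=c\|f_0\|_2^2/n$$
for some $c>0$. Since $\mathcal E(\Pi_k,Q_k)=o(1/n)$ here, $\Pi_k\approx\widetilde{\mathcal W}_k$ fails.

(b) We have
$$\mathcal E(Q_k,G_k)=\sum_{j\le k}(1-s_j)^2\theta_{0j}^2+\frac{\sigma^2}n\sum_{j\le k}\big\{(1-s_j)^2+(1-\sqrt{s_j})^2\big\}.$$
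By Lemma B.1, the second term is $o(\bar k/n)$ if and only if $kh^d\to0$. In that case, for $\beta\le\alpha$, the supremum of the first term over $\mathcal F$ is of order $n^{-2}k^{(4m-2\beta)/d}$. For $\beta>\alpha$ it is at most its value at $\beta=\alpha$. These estimates hold for each $\rho\in\mathcal P$, with uniform constants. Thus $Q_k\approx G_k$ if and only if $k\ll k_+$, whether we allow all of $\mathcal P$ or only $\rho=1$.

Sufficiency follows from the triangle inequality. Conversely, suppose $\Pi_k\approx G_k$. Taking $\rho=1$ gives $k\ll k_+$. Then $\Pi_k\approx Q_k$, which gives $k\gg k_-$. ∎

**Remark 4.1.** The window is never empty, because $(d-2\alpha)(d+4\alpha)<d(d+2\alpha)$. Inside it, the displacement of the first coefficient persists but is small relative to the total spread. For $k\ll k_-$, the failure cannot be repaired by centring $G_k$ at another estimator with mean squared error $O(k/n)$.

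The failure also occurs for a single data-generating distribution.

**Theorem 4.4.** *If $\alpha+\beta+\gamma<d/2$, there are $f_0\in\mathcal F$, $\rho\in\mathcal P$ and a subsequence of sample sizes along which*
$$\mathbb E\,\Pi_1\Big(\sqrt n\,|\theta_1-\theta_{01}|>\frac{k_-^{1/2}}{\log n}\Big)\to1 .$$
*Along this subsequence, the expected total variation distance between $\Pi_k$ and $G_k$ tends to one for every sequence $k$. The same holds for $\Pi_k$ and $\widetilde{\mathcal W}_k$ if $k\ll k_-/\log^2n$.*

In [2] the Wasserstein distance was preferred to total variation because the prior is not flat enough. Theorem 4.4 gives a second reason, which applies even for $k=1$.

## 5. Proof of main results

### Proof of Lemma 3.2

For $z\in\mathbb H$ and $c\in\mathbb R^n$,
$$\langle z,Rz\rangle_{\mathbb H}\le\Big\|z-\sum_ic_iK_{X_i}\Big\|_{\mathbb H}^2+\|c\|^2.\tag{6}$$
Indeed, with $v=Rz$, the left side equals both $\|v\|_{\mathbb H}^2+\sum_iv(X_i)^2$ and $\langle z-\sum_ic_iK_{X_i},v\rangle_{\mathbb H}+\sum_ic_iv(X_i)$. Now apply the Cauchy–Schwarz inequality.

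Let $\bar R=(I+nT)^{-1}$ on $\mathbb H$, so that $\langle K_x,\bar RK_x\rangle_{\mathbb H}=\ell(x)$. Put $J=\int\ell q^2d\rho$ and $v_i=\bar R\{q(X_i)K_{X_i}-Tq\}$. The $v_i$ are independent and centred, and
$$\mathbb E\|v_1\|_{\mathbb H}^2+n\mathbb E\|v_1\|_\rho^2=J-\langle Tq,\bar RTq\rangle_{\mathbb H}.\tag{7}$$
Choose $c_i=\sum_{l\ne i}v_l(X_i)$. Then $\mathbb E\|c\|^2=n(n-1)\mathbb E\|v_1\|_\rho^2$ and
$$\zeta_q-\sum_ic_iK_{X_i}=\sum_l(I+T)v_l-\sum_{i\ne l}\{v_l(X_i)K_{X_i}-Tv_l\}.$$
Each term of the double sum has mean zero given either of its two variables. That sum is therefore orthogonal to the single sum and has second moment at most $2n(n-1)\mathbb E\|v_1\|^2_\rho$. Also $\|(I+T)v\|_{\mathbb H}^2\le\|v\|_{\mathbb H}^2+3\|v\|_\rho^2$. By (6) and (7),
$$\mathbb E\langle\zeta_q,R\zeta_q\rangle_{\mathbb H}\le n\mathbb E\|v_1\|_{\mathbb H}^2+3n^2\mathbb E\|v_1\|_\rho^2\le3nJ .$$

For nonrandom $z$, take $g=\bar Rz$ and $c_i=g(X_i)$ in (6). Then $z-\sum_ic_iK_{X_i}=g-\zeta_g$, so
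$$\mathbb E\langle z,Rz\rangle_{\mathbb H}\le\|g\|_{\mathbb H}^2+2n\|g\|_\rho^2\le2\langle z,\bar Rz\rangle_{\mathbb H}.\tag{8}$$
Add an independent covariate $X$, and mark with a prime the quantities built from all $n+1$ points. Let $t=\langle K_X,RK_X\rangle_{\mathbb H}\le1$. The Sherman–Morrison formula gives $RK_X=(1+t)R'K_X$, whence
$$u_q(X)=(1+t)\{(R'\zeta_q')(X)+(R'Tq)(X)\}-t\,q(X).$$
If $z$ is a symmetric function of the $n+1$ points, exchangeability gives
$$\mathbb E(R'z)(X)^2\le\mathbb E\langle z,R'z\rangle_{\mathbb H}/(n+1).$$
For $z=\zeta'_q$ this is at most $3J$, since $\ell'\le\ell$. For $z=Tq$ it is at most $J$, by $R'\preceq R$, (8) and (7). Finally $\mathbb E\,t^2q(X)^2\le2J$ by (8). The claim follows from $2\sqrt3+2+\sqrt2<7$. ∎

### Proof of Theorem 3.1

The posterior mean of $f$ is $R\sum_iY_iK_{X_i}$, and the posterior covariance of $\theta_j$ and $\theta_l$ is $\sigma^2\lambda_j\lambda_l\langle\phi_j,R\phi_l\rangle_{\mathbb H}$. Since $f_0-r=nTr$,
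$$\sum_if_0(X_i)K_{X_i}=(I+S)(f_0-r)+\zeta_r .$$
Since $(I+S)\phi_j=(1+n\lambda_j)\phi_j+\zeta_{\phi_j}$,
$$w_j:=n\lambda_jR\phi_j=s_j(\phi_j-u_{\phi_j}).$$
The posterior mean of $\theta_j$ is therefore
$$s_j\theta_{0j}+\langle\phi_j,u_r\rangle_\rho+\frac1n\sum_i\epsilon_iw_j(X_i)=s_jZ_j+\langle\phi_j,u_r\rangle_\rho-\frac{s_j}n\sum_i\epsilon_iu_{\phi_j}(X_i).\tag{9}$$
Introduce the inner product $[v,w]=\mathbb P_n(vw)+n^{-1}\langle v,w\rangle_{\mathbb H}$. The covariance of $\Pi_k$ is $\sigma^2\Sigma/n$, where $\Sigma=([w_j,w_l])_{j,l\le k}$. With $D=\operatorname{diag}(s_j)_{j\le k}$, the asserted identity holds with
$$V_k=\sum_{j\le k}s_j^2\,\mathbb E\,\mathbb P_n(u_{\phi_j}^2)+\mathcal E\big(\mathrm N(0,\Sigma),\mathrm N(0,D)\big).$$
This gives the lower bound.

Let $J_k=\sum_{j\le k}s_j\int\ell\phi_j^2d\rho$. By Lemma 3.2,
$$\sum_{j\le k}s_j^2\,\mathbb E[u_{\phi_j},u_{\phi_j}]\le3J_k .$$
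This bounds the first term of $V_k$. It also bounds $\mathcal E(\mathrm N(0,\Sigma),\mathrm N(0,\Sigma_0))$ for $\Sigma_0=([s_j\phi_j,s_l\phi_l])_{j,l\le k}$. To see this, couple the two laws by evaluating one isonormal process for $[\cdot,\cdot]$ at the $w_j$ and at the $s_j\phi_j$.

Next, $\Sigma_0=D^{1/2}(\mathrm I+\Delta)D^{1/2}$ with $\Delta_{jl}=\sqrt{s_js_l}\,\nu(\phi_j\phi_l)$. Coupling through a common standard normal vector gives
$$\mathcal E\big(\mathrm N(0,\Sigma_0),\mathrm N(0,D)\big)\le\mathbb E\|(\mathrm I+\Delta)^{1/2}-\mathrm I\|_F^2\le\mathbb E\|\Delta\|_F^2\le\frac1n\int\Big(\sum_{j\le k}s_j\phi_j^2\Big)^2d\rho\le J_k .$$
Hence $V_k\le\{3+(\sqrt3+1)^2\}J_k\le11J_k$. ∎

### An expansion of the displacement

We now work in the setting of Section 4. We expand the empirical resolvent about its population version, as is done for series estimators in [10, Section 2]. Put $q_0=q$ and $q_p=\int L(\cdot,y)q_{p-1}(y)\,\nu(dy)$. Define
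$$U_p(g,q)=\nu(gq_{p-1})=\int g(y_1)L(y_1,y_2)\cdots L(y_{p-1},y_p)q(y_p)\prod_{a=1}^p\nu(dy_a).$$
Since $q_p=\bar R\zeta_{q_{p-1}}$, we have $(I+S)q_p=\zeta_{q_{p-1}}+\zeta_{q_p}$. Consequently
$$u_q=\sum_{p=1}^N(-1)^{p-1}q_p+(-1)^Nu_{q_N},\qquad \langle\phi_j,q_p\rangle_\rho=s_jU_p(\phi_j,q).\tag{10}$$
Constants in the next two lemmas may depend on $p$.

**Lemma 5.1.** *(i) There are operators $\mathcal B_{p,\rho}$ on $L^2$, holomorphic in $\rho\in\Omega$ and of norm $\lesssim\tau^{\lceil p/2\rceil}$, such that*
$$\mathbb EU_p(g,q)=\langle\mathcal B_{p,\rho}g,q\rangle_\rho\qquad(\rho\in\mathcal P).$$
*They satisfy $(\mathcal B_{p,\rho}g)(\cdot+t)=\mathcal B_{p,\rho(\cdot+t)}\,g(\cdot+t)$.*

*(ii) For $\rho\in\mathcal P$ and any sequence of functions $g_j$,*
$$\sum_j\operatorname{Var}U_p(g_j,q)\lesssim\frac{\tau^{p-1}}n\Big\|\sum_jg_j^2\Big\|_\infty\|q\|_2^2 .$$

*Proof.* Consider a connected multigraph with $v$ vertices and $e$ edges, loops allowed. Attach a variable to each vertex, a factor $|L_\rho|$ to each edge, and factors $|g|,|q|$ to two vertices, which may coincide. The integral of the product is
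$$\lesssim h^{-d(e-v+1)}\|g\|_2\|q\|_2 .\tag{11}$$
To see this, bound the edges outside a spanning tree by $Ch^{-d}$. Integrate out unmarked leaves one at a time using Lemma 4.1. What remains is a path, to which Schur's test applies.

(i) Write $U_p=n^{-p}\sum_{\mathbf i}U_{\mathbf i}$, where $\mathbf i\in\{1,\dots,n\}^p$ and $U_{\mathbf i}$ has $(\delta_{X_{i_a}}-\rho)(dy_a)$ in place of $\nu(dy_a)$. Let $\pi$ be the partition of $\{1,\dots,p\}$ recording which indices are equal. If $\pi$ has a singleton, then $\mathbb EU_{\mathbf i}=0$. Otherwise $|\pi|\le p/2$.

Multiplying out the differences expresses $\mathbb EU_{\mathbf i}$ as a signed sum of $2^p$ integrals. In each, the variables are identified according to a refinement $\pi'$ of $\pi$, and each distinct variable is integrated against $\rho$. Leave the variable carrying $q$ unintegrated, and omit its factor $q\rho$. This defines an operator acting on $g$. It is a bounded polynomial in $(L_\rho,\rho)$, hence holomorphic on $\Omega$, and it has the stated translation property. By (11) its norm is
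$$\lesssim h^{-d(p-|\pi'|)}\le h^{-d(p-|\pi|)} .$$
At most $n^{|\pi|}$ index vectors have pattern $\pi$, so this pattern contributes $\lesssim\tau^{p-|\pi|}\le\tau^{\lceil p/2\rceil}$.

(ii) Let $\pi$ now be the partition of the $2p$ indices of $(\mathbf i,\mathbf i')$. The covariance of $U_{\mathbf i}$ and $U_{\mathbf i'}$ vanishes unless $\pi$ has no singleton and some block meets both halves. In the remaining cases, both $\mathbb EU_{\mathbf i}U_{\mathbf i'}$ and $\mathbb EU_{\mathbf i}\,\mathbb EU_{\mathbf i'}$ are signed sums of integrals indexed by refinements $\pi'$ of $\pi$. Sum over $j$ inside each integral and use $|\sum_jg_j(y)g_j(y')|\le\|\sum_jg_j^2\|_\infty$.

The resulting graph has $2p-2$ edges, $|\pi'|$ vertices, and one or two components. If it has two, then $|\pi'|\ge|\pi|+1$ and each component carries one factor $q$. In either case at most $2p-1-|\pi|$ edges lie outside a spanning forest. By (11), the pattern $\pi$ contributes
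$$\lesssim n^{|\pi|-2p}h^{-d(2p-1-|\pi|)}=n^{-1}\tau^{2p-1-|\pi|}$$
times $\|\sum_jg_j^2\|_\infty\|q\|_2^2$. Now use $|\pi|\le p$. ∎

Since $\sum_j\lambda_j\phi_j^2=1$, the lemma controls the remainder in (10):
$$\mathbb E\|u_{q_N}\|_\infty^2\le\mathbb E\|\zeta_{q_N}\|_{\mathbb H}^2=n^2\sum_j\lambda_j\,\mathbb EU_{N+1}(\phi_j,q)^2\lesssim n^2\tau^N\|q\|_2^2\lesssim n^{-4}\|q\|_2^2 .\tag{12}$$
The last step holds for a sufficiently large $N=N(\alpha,d)$, which we now fix.

The residual $r$ is nearly orthogonal to smooth functions. By Lemma B.1(iv), its inner product with $w$ is controlled by
$$|w|_h^2=\sum_\omega\min\{1,(h\langle\omega\rangle)^{2m}\}\,|\hat w(\omega)|^2 .$$
The next lemma shows that $\mathcal B_{p,\rho}g$ inherits smoothness from $\rho$ and $g$, at every order $p$.

**Lemma 5.2.** *If $\gamma\le d/2$ and $\rho\in\mathcal P$, then*
$$|\mathcal B_{p,\rho}g|_h\lesssim\tau^{\lceil p/2\rceil}\big(h^\gamma\|g\|_2+h^{d/2}\|g\|_{H^{d/2}}\big).$$

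*Proof.* Put $\mathcal B_\rho=\tau^{-\lceil p/2\rceil}\mathcal B_{p,\rho}$, $w=\mathcal B_\rho g$ and $\psi(\delta)=\delta^\gamma\|g\|_2+\delta^{d/2}\|g\|_{H^{d/2}}$. We claim that
$$\sum_{\|\omega\|\ge1/\delta}|\hat w(\omega)|^2\lesssim\psi(\delta)^2,\qquad0<\delta\le1 .\tag{13}$$
This is immediate when $\delta$ is bounded away from zero, so let $\delta$ be small.

Take $\rho_\delta$ from Lemma B.2, and let $g_\delta$ be the Fourier truncation of $g$ to $\langle\omega\rangle\le1/\delta$. Both $\|g-g_\delta\|_2$ and $\delta^d\|g_\delta\|_{H^d}$ are at most $\psi(\delta)$. Let $\partial$ be a coordinate derivative. Interpolation and Lemma B.2 give, for $0\le j\le d$,
$$\delta^j\|\partial^jg_\delta\|_2\le\delta^{-\gamma(1-j/d)}\psi(\delta),\qquad \delta^j\|\partial^j\rho_\delta\|_\infty\lesssim\delta^{\min(j,\gamma)}\le\delta^{\gamma j/d}.\tag{14}$$
By the Cauchy estimates, the Fréchet derivatives $\mathrm d^a\mathcal B$, $a\le d$, are uniformly bounded on the segment from $\rho$ to $\rho_\delta$. Hence $w_\delta=\mathcal B_{\rho_\delta}g_\delta$ satisfies $\|w-w_\delta\|_2\lesssim\psi(\delta)$.

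Differentiate the translation identity of Lemma 5.1 $d$ times. This writes $\partial^dw_\delta$ as a finite sum of terms
$$\mathrm d^a\mathcal B_{\rho_\delta}[\partial^{j_1}\rho_\delta,\dots,\partial^{j_a}\rho_\delta]\,\partial^{j_0}g_\delta,\qquad j_0+\dots+j_a=d .$$
The powers of $\delta^\gamma$ in (14) cancel, so $\delta^d\|\partial^dw_\delta\|_2\lesssim\psi(\delta)$. This proves (13).

Summing over dyadic frequency shells,
$$|w|_h^2\lesssim h^{2m}\|g\|_2^2+\sum_{i\ge0:\ 2^{-i}\ge h/2}(2^ih)^{2m}\psi(2^{-i})^2\lesssim\psi(h)^2,$$
because $m>d/2\ge\gamma$. ∎

### Proof of Theorem 4.2

If $\beta\ge m$ or $\gamma\ge d/2$, the second term in (4) is dominated by the first. Replacing $\beta$ by $\min(\beta,m)$ and $\gamma$ by $\min(\gamma,d/2)$ therefore does not change the order of the right side.

*Upper bound.* We may assume $\beta\le m$ and $\gamma\le d/2$. Since $\ell\lesssim\tau$, we have $V_k\lesssim\tau\bar k$. Lemmas 5.1(ii) and B.1 give
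$$\sum_{j\le k}s_j^2\operatorname{Var}U_p(\phi_j,r)\lesssim\tau^{p-1}h^{2\beta}\,\bar k/n .\tag{15}$$
Lemmas 5.2 and B.1(iv) give
$$|\mathbb EU_p(g,r)|\lesssim\tau^{\lceil p/2\rceil}h^\beta\big(h^\gamma\|g\|_2+h^{d/2}\|g\|_{H^{d/2}}\big).\tag{16}$$
Apply (16) to $g=\sum_{j\le k}a_js_j\phi_j$ with $\|a\|=1$. Then $\|g\|_2\lesssim1$ and $\|g\|_{H^{d/2}}^2\lesssim\max_{j\le k}js_j^2\lesssim\bar k$. Taking the supremum over $a$ yields
$$\sum_{j\le k}s_j^2\{\mathbb EU_p(\phi_j,r)\}^2\lesssim\tau^2h^{2\beta+2\gamma}+\tau h^{2\beta}\,\bar k/n .$$
Together with (10), (12), (15) and Theorem 3.1, this proves the upper bound.

*Lower bound of order $h^{2\alpha}\bar k/n$.* Take $\rho=1$. The $s_j$ are then the numbers $s(\omega)=\{1+(h\langle\omega\rangle)^{2m}\}^{-1}$, and $\sum_ls_l^2\phi_l^2$ is the constant $\sum_\omega s(\omega)^2\asymp h^{-d}$. For $q=\phi_j$,
$$\mathbb E\|q_1\|_2^2=n^{-1}\Big\{\sum_\omega s(\omega)^2-s_j^2\Big\}\gtrsim\tau .$$
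Lemma 5.1 gives $\mathbb E\|q_p\|_2^2\lesssim\tau^p$, and also
$$\mathbb E\,\mathbb P_n(q_p^2)=\mathbb E\|q_p\|_2^2+\mathbb EU_{2p+1}(q,q)=\mathbb E\|q_p\|_2^2+O(\tau^{p+1}).$$
By (10) and (12), $\mathbb E\,\mathbb P_n(u_{\phi_j}^2)\gtrsim\tau$ uniformly in $j$. Hence $V_k\gtrsim\tau\bar k$.

*Lower bound of order $h^{2\beta}\bar k/n$, for $\beta\le\alpha$.* Keep $\rho=1$. Let $\omega_n=(\lceil1/h\rceil,0,\dots,0)$, $\chi(x)=\cos(\omega_n\cdot x)$ and $\chi'(x)=\sin(\omega_n\cdot x)$. By Bessel's inequality,
$$\operatorname{Var}(\phi_j\chi)(X_1)+\operatorname{Var}(\phi_j\chi')(X_1)=1-\langle\phi_j,\chi\rangle_\rho^2-\langle\phi_j,\chi'\rangle_\rho^2\ge\tfrac12 .$$
Let $f_0$ be a small constant times $h^\beta\chi$ or $h^\beta\chi'$. Then $r=\{1-s(\omega_n)\}f_0$ and $s(\omega_n)\le1/2$. For one of the two choices, the left side of (15) with $p=1$ is $\gtrsim h^{2\beta}\bar k/n$. By (15) and (12), the other terms of (10) have variance of smaller order. So $\mathbb E\|P_ku_r\|_\rho^2\gtrsim h^{2\beta}\bar k/n$.

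*Lower bound of order $h^{4\alpha+2\beta+2\gamma}$, for $\beta<m$ and $\gamma<d/2$.* We have $\mathbb EU_1=0$ and
$$\mathbb EU_2(\phi_1,r)=\langle\phi_1\ell,r\rangle_\rho-n^{-1}s_1(1-s_1)\theta_{01}.$$
Using (16) for $p\ge3$, and (12), we obtain uniformly on $\mathcal F\times\mathcal P$
$$\mathbb E\langle\phi_1,u_r\rangle_\rho=s_1b_n(\rho,f_0)+O(\tau^2h^{\beta+\gamma}+n^{-2}),\qquad b_n(\rho,f_0):=-\langle\phi_1\ell,r\rangle_\rho .\tag{17}$$
The error is smaller than $\tau h^{\beta+\gamma}$ by a power of $n$.

At $\rho=1$ the top eigenvalue of $T$ is simple, with eigenfunction $1$. As an operator on the continuous functions, $T$ depends linearly and boundedly on $\rho\in L^\infty$. Thus, near $\rho=1$ and with the sign chosen positive, $\phi_1$ is a Lipschitz function of $\rho$ for the supremum norms. We make $b_n$ large by letting $\rho$ and $f_0$ oscillate together.

**Lemma 5.3.** *Let $\beta<m$ and $\gamma<d/2$. There are $\eta,c>0$ with the following property. Let $f'$ and the density $\rho'$ be trigonometric polynomials with $\|\rho'-1\|_\infty\le\eta$, and let $0<a\le\eta$. Then, for all sufficiently large $n$,*
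$$b_n(\rho'+ah^\gamma\chi,\ f'+ah^\beta\chi)\ge c\,a^2\tau h^{\beta+\gamma}.$$

*Proof.* Call the perturbed pair $(\rho,f_0)$ and put $\Gamma_\rho(y)=h^dL_\rho(y,y)$, so that $\ell=\tau\Gamma_\rho$. By Lemma 4.1, $\Gamma$ is holomorphic on $\Omega$ and bounded uniformly in $n$. Take $\eta$ small enough that $[1-2\eta,1+2\eta]\subset[1/B,B]$.

Since $\Gamma_{\rho'}(y)=\Gamma_{\rho'(\cdot+y)}(0)$, the Cauchy estimates bound each derivative of $\Gamma_{\rho'}$ uniformly in $n$. So $\phi_1\Gamma_{\rho'}$ is bounded in $H^m$, and Lemma B.1(iv) gives
$$\langle\phi_1\Gamma_{\rho'},r\rangle_\rho=O(h^{\beta+m})=o(h^{\beta+\gamma}).$$

By the resolvent identity, the derivative of $\Gamma$ at the constant density in the direction $\chi$ is
$$-h^d\int L_1(\cdot,z)^2\chi(z)\,dz=-\kappa\chi,\qquad\kappa=h^d\sum_\omega s(\omega)s(\omega_n-\omega)\asymp1 .$$
The Cauchy estimate for the second derivative then gives
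$$\Gamma_\rho-\Gamma_{\rho'}=-ah^\gamma\{\kappa\chi+O(\eta)\}\quad\text{in }L^\infty .$$
Next, $r=A_\rho^{-1}h^{2m}(1-\nabla^2)^mf_0$, and $A_\rho^{-1}-A_1^{-1}$ has norm $O(\eta)$ on $L^2$. The contribution of $f'$ to $r$ is $O(h^{2m})$. Hence
$$r=ah^\beta\big[\{1-s(\omega_n)\}\chi+O(\eta)+o(1)\big]\quad\text{in }L^2 .$$
Finally, $\phi_1\rho=1+O(\eta)$ in $L^\infty$. None of the $O(\eta)$ constants depends on $\rho'$, $f'$ or $a$. Therefore
$$b_n(\rho,f_0)=a^2\tau h^{\beta+\gamma}\big[\tfrac12\kappa\{1-s(\omega_n)\}+O(\eta)+o(1)\big],$$
and it remains to take $\eta$ small. ∎

The norms $\|h^\gamma\chi\|_{C^\gamma}$ and $\|h^\beta\chi\|_{H^\beta}$ are bounded. With $\rho'=1$, $f'=0$ and a small fixed $a$, the pair in Lemma 5.3 therefore lies in $\mathcal P\times\mathcal F$. By (17), for every $k$,
$$\mathbb E\|P_ku_r\|_\rho^2\ge\{\mathbb E\langle\phi_1,u_r\rangle_\rho\}^2\gtrsim\tau^2h^{2\beta+2\gamma}.$$
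This completes the proof of Theorem 4.2. ∎

### Proof of Theorem 4.4

We construct
$$\rho=1+\sum_{i\ge1}a_ih_i^\gamma\chi_i,\qquad f_0=\sum_{i\ge1}a_ih_i^\beta\chi_i,$$
where $h_i,\chi_i,\tau_i$ correspond to increasing sample sizes $n_i$. We require $a_i\le2^{-i}a$, with $a\le\eta$ small enough that all partial sums and the limit lie in $\mathcal P\times\mathcal F$. Put $t_i=c\,a_i^2\tau_ih_i^{\beta+\gamma}$.

For fixed $n$, $b_n$ is continuous on $L^\infty\times L^2$ near $\rho=1$. At step $i$, first choose $a_i$ so small that any perturbation of that size changes $b_{n_l}$ by at most $2^{-i}t_l$, for each $l<i$. Then choose $n_i$ so large that $a_i^2\log n_i\ge i$ and Lemma 5.3 applies to the preceding partial sums.

In the limit, $b_{n_i}(\rho,f_0)\ge t_i/2$ for all $i$. By (17), along the subsequence,
$$\sqrt n\,\mathbb E\langle\phi_1,u_r\rangle_\rho\gg k_-^{1/2}/\log n\to\infty .$$

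Draw $\theta_1$ from the posterior and use (9). The variance of the noise term and the expected posterior variance are each at most $\sigma^2\mathbb E[w_1,w_1]/n\lesssim1/n$. By (10), (12) and (15), $\operatorname{Var}\langle\phi_1,u_r\rangle_\rho\lesssim1/n$. Also $1-s_1\lesssim1/n$. Thus
$$\theta_1-\theta_{01}=\mathbb E\langle\phi_1,u_r\rangle_\rho+O_P(n^{-1/2}),$$
which proves the first claim.

The expected second moment of $\theta_1-\theta_{01}$ is $2\sigma^2/n$ under $G_k$. It is $O(k/n)$ under $\widetilde{\mathcal W}_k$, by (5), which also holds for $\beta=0$. By Markov's inequality, the event in the theorem has vanishing probability under these laws for the stated ranges of $k$. ∎

## Appendix

## A. Proof of Lemma 4.1

We use the commutator method for off-diagonal decay of inverses, as in [8]. Define
$$\|v\|_\pm^2=\sum_\omega\{1+(h\langle\omega\rangle)^{2m}\}^{\pm1}|\hat v(\omega)|^2 .$$
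For $\rho\in\Omega$ we have $\operatorname{Re}\int\bar vA_\rho v\,dx\gtrsim\|v\|_+^2$. By the Lax–Milgram theorem, $A_\rho^{-1}$ is uniformly bounded from $\|\cdot\|_-$ to $\|\cdot\|_+$. A Neumann series shows that it is holomorphic in $\rho$.

Since $2m>d$, the map $y\mapsto\delta_y$ is continuous for $\|\cdot\|_-$, with $\|\delta_y\|_-^2\lesssim h^{-d}$. As $L_\rho(x,y)=(A_\rho^{-1}\delta_y)(x)$, this gives continuity, holomorphy and the first bound. Symmetry holds because $A_\rho$ equals its transpose.

Let $M$ be multiplication by $e^{\mathrm ix_l}$, and put $\mathcal DF=h^{-1}(M^{-1}FM-F)$ for an operator $F$. Both $M$ and $M^{-1}$ are uniformly bounded in both norms, and they commute with multiplication by $\rho$. For $1\le j\le d$, $\mathcal D^jA_\rho$ is thus a Fourier multiplier, whose symbol is $h^{2m-j}$ times a $j$th difference of $\langle\omega\rangle^{2m}$. This symbol is $O((h\langle\omega\rangle)^{2m-j})$. Since $j<2m$, the operator is uniformly bounded from $\|\cdot\|_+$ to $\|\cdot\|_-$.

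The Leibniz rule applied to $A_\rho A_\rho^{-1}=I$ reads
$$\mathcal D^j(A_\rho^{-1})=-A_\rho^{-1}\sum_{i=1}^j\binom ji(\mathcal D^iA_\rho)\,M^{-i}\,\mathcal D^{j-i}(A_\rho^{-1})\,M^i .$$
By induction, $\mathcal D^d(A_\rho^{-1})$ is uniformly bounded from $\|\cdot\|_-$ to $\|\cdot\|_+$. Its kernel is $h^{-d}(e^{\mathrm i(y_l-x_l)}-1)^dL_\rho(x,y)$. Applying it and $A_\rho^{-1}$ to $\delta_y$, and summing over $l$, gives
$$\int\{1+\operatorname{dist}(x,y)/h\}^{2d}\,|L_\rho(x,y)|^2dx\lesssim h^{-d}.$$
Since $\int\{1+\operatorname{dist}(x,y)/h\}^{-2d}dx\lesssim h^d$, the Cauchy–Schwarz inequality gives the second bound. ∎

## B. Some useful results

**Lemma B.1.** *For the Matérn kernel, uniformly over densities with $1/B\le\rho\le B$:*

*(i) $\lambda_j\asymp j^{-2m/d}$. Consequently*
$$s_j\asymp\min\{1,(jh^d)^{-2m/d}\},\qquad 1-s_j\asymp\min\{1,(jh^d)^{2m/d}\},\qquad \sum_{j\le k}s_j\asymp\sum_{j\le k}s_j^2\asymp\bar k .$$

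*(ii) For $0\le t\le m$, $\ \sum_jj^{2t/d}\langle g,\phi_j\rangle_\rho^2\asymp\|g\|_{H^t}^2$.*

*(iii) $\|\sum_{j\le k}s_j\phi_j^2\|_\infty\lesssim\bar k$.*

*(iv) For $\beta\le m$, $\ \|r\|_\rho\lesssim h^\beta\|f_0\|_{H^\beta}$ and $|\langle g,r\rangle_\rho|\lesssim h^\beta\|f_0\|_{H^\beta}\,|g|_h$.*

*Proof.* We have $\|v\|_{\mathbb H}^2=c_m^{-1}\|v\|_{H^m}^2$ and $\|v\|_\rho\asymp\|v\|_2$. The $\phi_j$ are complete because $H^m$ is dense in $L^2$.

Part (i) follows by min–max comparison with $\rho=1$. Part (ii) holds at $t=0$ and $t=m$, and in between by interpolation.

For (iii), Lemma 4.1 gives the bound $Ch^{-d}$. Applying that lemma with $n$ replaced by the real number $\max(1/\lambda_k,1/c_m)$ gives $\sum_{j\le k}\phi_j^2\lesssim k$.

For (iv), comparison with $\rho=1$ shows that
$$\sum_j(1-s_j)\langle g,\phi_j\rangle_\rho^2=\min_v\big\{\|g-v\|_\rho^2+h^{2m}\|v\|_{H^m}^2\big\}\asymp|g|_h^2 .$$
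Now use $r=\sum_j(1-s_j)\theta_{0j}\phi_j$, the Cauchy–Schwarz inequality, and $|f_0|_h\le h^\beta\|f_0\|_{H^\beta}$. ∎

**Lemma B.2.** *Let $\Omega'$ be the convex set of real functions with values in $[3/(4B),3B/2]$.*

*(i) (Cauchy estimates.) If a holomorphic map from $\Omega$ to a Banach space is bounded by $C$, then its $a$th Fréchet derivative is bounded by $C(4aB)^a$ on $\Omega'$.*

*(ii) For $\rho\in\mathcal P$ and $\delta$ below a constant, there is a smooth $\rho_\delta\in\Omega'$ with $\|\rho-\rho_\delta\|_\infty\lesssim\delta^\gamma$ and $\|\partial^j\rho_\delta\|_\infty\lesssim\delta^{-\max(j-\gamma,0)}$ for $j\le d$.*

*Proof.* The distance from $\Omega'$ to the complement of $\Omega$ is at least $1/(4B)$, so (i) is Cauchy's formula in $a$ variables. For (ii), convolve $\rho$ with a smooth, compactly supported kernel at scale $\delta$. Take the kernel nonnegative if $\gamma\le1$. Otherwise take it with vanishing moments of orders $1,\dots,\lceil\gamma\rceil-1$. Taylor's formula gives the two bounds. ∎
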